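\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Proj}{\bm{\Pi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title[The conic Crofton formula]{The conic Crofton formula:\\ How much randomness is needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Crofton formula gives the expected intrinsic volumes of the intersection of a convex cone with a uniformly random $k$-dimensional subspace of $\R^d$. Such a subspace depends on $k(d-k)$ parameters. For $2\le k\le d-2$ we show that the least Hausdorff dimension of a probability law for which the formula holds exactly, for all closed convex cones, is $2n$, where $n=\max\{k,d-k\}$. The optimal examples are built from orders in division algebras. If $\min\{k,d-k\}>\rho(n)+1$, with $\rho$ the Radon--Hurwitz number, then every optimal law is purely $2n$-unrectifiable. As an application, for $d\ge4$ the kinematic formula for polyhedral cones holds for a random invertible (not orthogonal) matrix whose law has dimension $2d$, and for none whose law has dimension below $2d-4$.
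\end{abstract}

\maketitle

\section{Introduction}

Exact results on random convex programs and random projections often rest on the conic Crofton formula. If $C\subseteq\R^d$ is a closed convex cone and $L$ is a uniformly random linear subspace of dimension $k$ and codimension $m$, then the conic intrinsic volumes satisfy
\begin{equation}\label{eq:crofton}
 \E[v_j(C\cap L)]=v_{j+m}(C),\qquad j\ge1.
\end{equation}
The formula yields the probability that $L$ meets $C$ non-trivially, and with it the success probability of $\ell_1$-minimization and related methods~\cite{ALMT}. Amelunxen and Lotz~\cite[Thm.~5.1]{AL} gave an elementary proof for polyhedral cones, as a special case of the kinematic formula. Their argument averages over the rotations of the span of one face at a time, and all that it needs from the random rotation is its invariance. This raises the question of how much of the uniform distribution the formula itself requires.

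It is known that intersections need not determine a distribution of flats. In the translation invariant Euclidean setting, Goodey and Howard~\cite{GH} showed this in answer to a question of Matheron; see also~\cite{GHR}. The loss of information is due to the kernel of the cosine transform, which was described by Alesker and Bernstein~\cite{AB}, and which contains elements supported in any given open set~\cite{Fai}. Crofton formulas for non-invariant measures are studied in~\cite{GS}. These works concern linear spaces of signed measures and distributions. They do not say how small a set can carry a \emph{probability} measure satisfying~\eqref{eq:crofton}, and we have not found that question treated in the published literature.

This article answers the question in terms of Hausdorff dimension. For $k,m\ge2$, a law that satisfies~\eqref{eq:crofton} for all polyhedral cones vanishes on every Borel set of dimension less than $2\max\{k,m\}$. Conversely, there is a law on a set of dimension exactly $2\max\{k,m\}$ that satisfies~\eqref{eq:crofton} for all closed convex cones. For subspaces of half the ambient dimension, the $d^2/4$ parameters of the Grassmannian thus reduce to $d$, with no error term.

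The closest precedent known to us comes from coding theory. Yang and Honold~\cite[Thm.~3.6]{YH} considered random $m\times k$ matrices over $\mathbb F_q$ that map any $r$ linearly independent vectors to independent uniform vectors. They proved that the least possible number of values of such a matrix is $q^{r\max\{k,m\}}$, and that it is attained by maximum rank distance codes. We show that~\eqref{eq:crofton} is governed by a real counterpart of their condition with $r=2$. Real linear spaces with the parameters of these codes rarely exist, and we replace them by products of Cantor sets.

Section~\ref{sec:prelim} collects the required facts about cones and random subspaces. Section~\ref{sec:lower} proves the lower bound, and shows that smooth families of subspaces cannot attain it when $\min\{k,m\}$ exceeds the Radon--Hurwitz number of $\max\{k,m\}$ by at least two. Section~\ref{sec:ranktwo} gives a sufficient condition for two random subspaces to have the same Crofton integrals. Section~\ref{sec:construction} contains the optimal example and applications to sparse recovery and to the kinematic formula. For the kinematic formula we determine the least dimension up to an additive constant among random invertible matrices; the corresponding problem for orthogonal matrices is not settled here.

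\subsection{Notation and conventions}
Vectors and matrices are set in boldface, and $\bm0$ also stands for the zero subspace. Matrices carry the Frobenius inner product and norm. We write $\ee(t)=\exp(2\pi it)$ and $\hat\mu(\bm\Xi)=\int\ee(\ip{\bm\Xi}{\bm A})\,\mu(\mathrm d\bm A)$, and likewise for densities. The set of matrices of rank at most two, of the format under discussion, is denoted by $\mathcal R$.

The \emph{dimension of a law} is the least Hausdorff dimension of a Borel set of probability one. This set need not be closed, and our upper bounds make no claim about closed supports. We write $\mathcal H^s$ for Hausdorff measure, and refer to~\cite{Mat} for box and packing dimensions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Intrinsic volumes}
Let $\Proj_C$ be the Euclidean projection onto a closed convex cone $C\subseteq\R^d$, and let $\bm g$ be a standard Gaussian vector, always independent of the other random objects. For polyhedral $C$, the intrinsic volume $v_j(C)$ is the probability that $\Proj_C(\bm g)$ lies in the relative interior of a $j$-dimensional face. The definition extends by continuity to closed convex cones. We put $v_j=0$ for $j>d$, and $h_j=v_j+v_{j+2}+\cdots$. Besides~\eqref{eq:crofton} for uniform subspaces (see~\cite[Sec.~4.3]{Sch} for general cones), we use the following facts.
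\begin{itemize}
\item[(a)] \textbf{Product rule}~\cite[Sec.~2.2]{AL}. For polyhedral cones,
\[v_j(C\times D)=\sum_l v_l(D)\,v_{j-l}(C).\]
\item[(b)] \textbf{Gauss--Bonnet}~\cite[Cor.~4.4]{AL}. If a polyhedral cone $C$ is not a linear subspace, then $2h_1(C)=1$.
\item[(c)] \textbf{Steiner formula}~\cite[Thm.~3.1]{MT}. For closed convex cones and $0<t\le1$,
\begin{equation}\label{eq:steiner}
 \sum_{j=0}^d v_j(C)\,t^j=\E\exp\big(\tfrac12(1-t^{-2})\|\Proj_C(\bm g)\|^2\big).
\end{equation}
\end{itemize}
The point $\Proj_{C\cap D}(\bm g)$ is the limit, as $s\to\infty$, of the minimizer of $\|\bm x-\bm g\|^2+s\dist(\bm x,D)^2$ over $C$, and this minimizer is continuous in $\bm g$ and $D$. By~\eqref{eq:steiner}, the intrinsic volumes of the random intersections below are therefore measurable.

\subsection{Crofton subspaces}
Let $G(d,k)$ be the Grassmannian of $k$-dimensional subspaces of $\R^d$, and let $m=d-k$. We call a random element $L$ of $G(d,k)$ a \emph{Crofton subspace} if~\eqref{eq:crofton} holds for all polyhedral cones $C$. The genericity properties and hitting probabilities of uniform subspaces, cf.~\cite[Cor.~5.2, Lem.~5.3]{AL}, follow from this definition alone.

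\begin{lemma}\label{lem:hit}
Let $L$ be a Crofton subspace of codimension $m$.
\begin{enumerate}
\item For every linear subspace $W$, almost surely
\[\dim(W\cap L)=\max\{0,\dim W-m\}.\]
\item If $C$ is a polyhedral cone and not a linear subspace, then almost surely $C\cap L$ is $\bm0$ or not a linear subspace, and
\begin{equation}\label{eq:hit}
 \Prob\{C\cap L\ne\bm0\}=2h_{m+1}(C).
\end{equation}
\end{enumerate}
Identity~\eqref{eq:hit} also holds if $C$ is a linear subspace of dimension at most $m$.
\end{lemma}

\begin{proof}
For a subspace $W$, the number $v_j(W)$ is $1$ if $\dim W=j$ and $0$ otherwise. Thus (1) is the case $C=W$ of~\eqref{eq:crofton}. In the last assertion both sides vanish.

For (2), put $W=C\cap(-C)$ and suppose that the identity in (1) holds. If $C\cap L$ is a nonzero subspace, then it equals $W\cap L$, and the identity gives $W+L=\R^d$. Take $\bm x\in C\setminus W$ and choose $\bm w\in W$ with $\bm x-\bm w\in L$. Then $\bm x-\bm w$ lies in $C\cap L$ but not in $W$, a contradiction. By Gauss--Bonnet, $2h_1(C\cap L)$ is almost surely the indicator of $C\cap L\ne\bm0$. Taking expectations gives~\eqref{eq:hit}.
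\end{proof}

\subsection{Graphs of matrices}\label{sec:graphs}
For $\bm A\in\R^{m\times k}$ let
\[L_{\bm A}=\{(\bm u,\bm A\bm u):\bm u\in\R^k\}=\ker\,[-\bm A,\ \bm I].\]
The map $\bm A\mapsto L_{\bm A}$ is a diffeomorphism onto the open set of subspaces that meet $\bm0\times\R^m$ trivially. By Lemma~\ref{lem:hit}, every Crofton subspace is almost surely equal to $L_{\bm A}$ for a random matrix $\bm A$.

We reserve the letter $\bm U$ for the random matrix such that $L_{\bm U}$ is uniform. If $\bm x,\bm y\in\R^k$ span a plane $E$, then $L_{\bm U}\cap(E\times\R^m)$ is a uniform plane in $E\times\R^m$, by invariance. Hence $(\bm U\bm x,\bm U\bm y)$ has a continuous density on $\R^{2m}$. The analogous statement holds for $\bm U^T$, because $L_{\bm U}^\perp=\{(-\bm U^T\bm w,\bm w):\bm w\in\R^m\}$ is uniform as well.

\section{The lower bound}\label{sec:lower}

In this section $k,m\ge2$, $d=k+m$ and $n=\max\{k,m\}$.

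\begin{theorem}[Lower bound]\label{thm:lower}
Let $L\in G(d,k)$ be a Crofton subspace. Then $\Prob\{L\in\mathcal S\}=0$ for every Borel set $\mathcal S$ with $\mathcal H^{2n}(\mathcal S)=0$.
\end{theorem}

For most values of $k$ and $m$, topology rules out smooth families of the critical dimension. If $n$ is an odd multiple of $2^{4a+b}$, with $0\le b\le3$, its \emph{Radon--Hurwitz number} is $\rho(n)=8a+2^b\le2\log_2n+2$.

\begin{theorem}[Unrectifiability]\label{thm:unrect}
Assume that $\min\{k,m\}>\rho(n)+1$, and let $L\in G(d,k)$ be a Crofton subspace. Then $\Prob\{L\in\mathcal M\}=0$ for every $2n$-dimensional embedded $C^1$ submanifold $\mathcal M$ of $G(d,k)$.
\end{theorem}

The assumption holds, for example, if $k,m\ge3$ and $n$ is odd, or if $k=m\notin\{2,4,8\}$. Both theorems follow from the next proposition. It amounts to saying that the law of a random line is determined by the laws of its intersection points with hyperplanes, a fact that may well be familiar to specialists.

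\begin{proposition}\label{prop:necessary}
If $L_{\bm A}$ is a Crofton subspace, then the laws of $\bm A$ and $\bm U$ have the same Fourier transform on $\mathcal R$.
\end{proposition}

\begin{proof}
Call a quantity \emph{universal} if it is the same for all Crofton subspaces in $G(d,k)$. Every matrix in $\mathcal R$ has the form $\bm\zeta\bm x^T+\bm\eta\bm y^T$ with $\bm x,\bm y\in\R^k$ linearly independent. It is therefore enough to fix such $\bm x,\bm y$ and show that the law of $(\bm a,\bm b)=(\bm A\bm x,\bm A\bm y)$ is universal.

The map $(t,\bm z)\mapsto(\bm x+t\bm y,\bm z)$ identifies $\R\times\R^m$ with an affine subspace of $\R^d$ that misses the origin. The subspace $L_{\bm A}$ meets it in the line $\ell=\{(t,\bm a+t\bm b):t\in\R\}$. A non-empty polytope $P\subset\R\times\R^m$ generates a nonzero pointed cone in $\R^d$, which meets $L_{\bm A}$ non-trivially exactly when $P$ meets $\ell$. By~\eqref{eq:hit}, the probability of this event is universal.

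Fix $\bm\eta\in\R^m\setminus\bm0$ and $\beta\in\R$. The subspace $\{(t\bm y,\bm z):\ip{\bm\eta}{\bm z}=\beta t\}$ of $\R^d$ has dimension $m$, so it almost surely does not contain $(\bm y,\bm b)\in L_{\bm A}$. Thus $\ip{\bm\eta}{\bm b}\ne\beta$ almost surely, and then $\ell$ meets each hyperplane
\[H_\alpha=\{(t,\bm z):\ip{\bm\eta}{\bm z}-\beta t=\alpha\},\qquad\alpha\in\R,\]
in a single point $\bm p_\alpha$. The polytopes in $H_\alpha$ are closed under intersection and generate its Borel sets, so the law of $\bm p_\alpha$ is universal.

Let $\phi\ge0$ be continuous with compact support in $\R\times\R^m$, and consider the bounded random variable $Z_\phi=\int\phi(t,\bm a+t\bm b)\dd t$. The substitution $\alpha=\ip{\bm\eta}{\bm a}+t(\ip{\bm\eta}{\bm b}-\beta)$ and Tonelli's theorem give
\begin{equation}\label{eq:potential}
 \int\E[\phi(\bm p_\alpha)]\dd\alpha
 =\E\big[|\ip{\bm\eta}{\bm b}-\beta|\,Z_\phi\big]
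 =\int|s-\beta|\,\kappa(\mathrm ds),
\end{equation}
where $\kappa(S)=\E[Z_\phi\,1_S(\ip{\bm\eta}{\bm b})]$ is a finite measure on $\R$ that does not depend on $\beta$. The left-hand side is universal. It is also finite, since $H_\alpha$ misses the support of $\phi$ for large $|\alpha|$. The second distributional derivative of~\eqref{eq:potential} in $\beta$ is $2\kappa$. Hence $\kappa$ is universal, and so is $\E[Z_\phi\,\ee(\ip{\bm\eta}{\bm b})]$.

Finally, take $\phi(t,\bm z)=\eps^{-1}\chi(t/\eps)\psi(\bm z)$, where $\chi,\psi\ge0$ are continuous with compact support and $\int\chi=1$. As $\eps\to0$ we have $Z_\phi\to\psi(\bm a)$ boundedly. So $\E[\psi(\bm a)\,\ee(\ip{\bm\eta}{\bm b})]$ is universal for $\bm\eta\neq\bm0$, and by continuity for $\bm\eta=\bm0$. These numbers determine the law of $(\bm a,\bm b)$.
\end{proof}

In particular, if $\min\{k,m\}=2$, then every Crofton subspace is uniform.

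\begin{proof}[Proof of Theorems~\ref{thm:lower} and~\ref{thm:unrect}]
Write $L=L_{\bm A}$. The chart of Section~\ref{sec:graphs} preserves $\mathcal H^{2n}$-null sets and $C^1$ submanifolds, so we may regard $\mathcal S$ and $\mathcal M$ as sets of matrices. After transposing if necessary, these matrices have format $n\times r$, with $r=\min\{k,m\}$. Let $\mu$ be the corresponding law. For linearly independent $\bm x,\bm y\in\R^r$ put $\pi_{\bm x,\bm y}(\bm X)=(\bm X\bm x,\bm X\bm y)$. By Proposition~\ref{prop:necessary} and Section~\ref{sec:graphs}, the image of $\mu$ under $\pi_{\bm x,\bm y}$ has a continuous density on $\R^{2n}$.

If $\mathcal H^{2n}(\mathcal S)=0$, then $\pi_{\bm x,\bm y}(\mathcal S)$ is contained in a Borel set of Lebesgue measure zero, so $\mu(\mathcal S)=0$. This proves Theorem~\ref{thm:lower}.

For Theorem~\ref{thm:unrect} we use the theorem of Adams, Lax and Phillips~\cite{ALP}: a linear space of real $n\times n$ matrices whose nonzero elements are invertible has dimension at most $\rho(n)$. Let $\mathcal T$ be the tangent space of $\mathcal M$ at a point $\bm X_0$, and fix $\bm x\ne\bm0$. Suppose that $\pi_{\bm x,\bm y}\colon\mathcal T\to\R^{2n}$ is bijective for every nonzero $\bm y\in\bm x^\perp$. Then $\mathcal T_0=\{\bm X\in\mathcal T:\bm X\bm x=\bm0\}$ has dimension $n$, and the map $\mathcal T_0\to\R^n$, $\bm X\mapsto\bm X\bm y$, is invertible for each such $\bm y$. This gives $r-1\le\rho(n)$, contrary to the assumption.

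So some $\pi_{\bm x,\bm y}$ is singular on $\mathcal T$. Let $\mathcal M_\eps$ be the part of $\mathcal M$ within distance $\eps$ of $\bm X_0$. Then $\pi_{\bm x,\bm y}(\mathcal M_\eps)$ has diameter $O(\eps)$ and lies within distance $o(\eps)$ of an affine hyperplane. Since the density is locally bounded, $\mu(\mathcal M_\eps)=o(\eps^{2n})$. The restriction of $\mu$ to $\mathcal M$ thus has $2n$-dimensional density zero at every point of $\mathcal M$. By the density theorem~\cite[Thm.~6.9]{Mat}, it vanishes on every subset of finite $\mathcal H^{2n}$-measure, and $\mathcal M$ is a countable union of such sets.
\end{proof}

\section{Frequencies of rank two suffice}\label{sec:ranktwo}

Proposition~\ref{prop:necessary} has a partial converse, in which $\mathcal R$ is replaced by a neighbourhood. The reason is that the optimality conditions of a convex program involve the constraint matrix only through its action on one primal and one dual vector.

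\begin{theorem}\label{thm:sufficient}
Let $\bm A,\bm A'$ be random $m\times k$ matrices whose laws $\mu,\mu'$ have finite moments of all orders. Assume that $\hat\mu=\hat\mu'$ on an open set containing $\mathcal R$. Then for every closed convex cone $C\subseteq\R^{k+m}$, the vectors $\Proj_{C\cap L_{\bm A}}(\bm g)$ and $\Proj_{C\cap L_{\bm A'}}(\bm g)$ have the same law, and
\[\E[v_j(C\cap L_{\bm A})]=\E[v_j(C\cap L_{\bm A'})]\qquad\text{for all }j.\]
\end{theorem}

The hypothesis enters through the following lemma.

\begin{lemma}\label{lem:probe}
In the setting of Theorem~\ref{thm:sufficient}, let $\bm u\in\R^k$ and $\bm y\in\R^m$, let $\phi$ be a bounded Borel function, and let $p$ be a polynomial. Then
\[\E[\phi(\bm A\bm u,\bm A^T\bm y)\,p(\bm A)]=\E[\phi(\bm A'\bm u,\bm A'^T\bm y)\,p(\bm A')].\]
\end{lemma}

\begin{proof}
Consider the image of the finite signed measure $p\cdot(\mu-\mu')$ under $\bm X\mapsto(\bm X\bm u,\bm X^T\bm y)$. Its Fourier transform at $(\bm\eta,\bm\zeta)$ is a linear combination of derivatives of $\hat\mu-\hat\mu'$ at $\bm\eta\bm u^T+\bm y\bm\zeta^T\in\mathcal R$. These derivatives vanish, so the image measure is zero.
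\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sufficient}]
First fix $\bm A$, and put $\bm B=[-\bm A,\ \bm I]$ and $d=k+m$. For $s>0$ and $(\bm g,\bm w)\in\R^d\times\R^m$, let $\bm x_s(\bm g,\bm w)$ be the unique minimizer over $C$ of
\[F(\bm x)=\tfrac12\|\bm x-\bm g\|^2+\tfrac12\|s\bm B\bm x+\bm w\|^2.\]
It is characterized by $\bm x=\Proj_C(\bm x-\nabla F(\bm x))$, that is, by the equations
\[\bm x=\Proj_C(\bm z),\qquad\bm z=\bm g-s\bm B^T\bm y,\qquad\bm y=s\bm B\bm x+\bm w.\]
These have exactly one solution $(\bm x,\bm z,\bm y)$ for each $(\bm g,\bm w)$. Therefore
\[\Psi(\bm z,\bm y)=\big(\bm z+s\bm B^T\bm y,\ \bm y-s\bm B\Proj_C(\bm z)\big)\]
is a Lipschitz bijection of $\R^d\times\R^m$, and $\bm x_s(\Psi(\bm z,\bm y))=\Proj_C(\bm z)$.

The projection $\Proj_C$ is Lipschitz and monotone. For almost every $\bm z$ it thus has a derivative $\bm P_{\bm z}$, and $\ip{\bm P_{\bm z}\bm v}{\bm v}\ge0$ for all $\bm v$. At such points,
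\[\det D\Psi=\det\begin{pmatrix}\bm I&s\bm B^T\\-s\bm B\bm P_{\bm z}&\bm I\end{pmatrix}
=\det(\bm I+s^2\bm B\bm P_{\bm z}\bm B^T)>0,\]
because the last matrix has positive definite symmetric part. It follows that $|\det D\Psi|$ is a \emph{polynomial} in $\bm A$.

Now let $\bm g,\bm w$ be independent standard Gaussian vectors, and let $\gamma_s$ be the density of $(\bm g,\bm w/s)$. For bounded continuous $\phi\ge0$, the change of variables formula for Lipschitz maps gives
\begin{multline*}
 \E_{\bm g,\bm w}\big[\phi(\bm x_s(\bm g,\bm w/s))\big]\\
 =\iint\phi(\Proj_C(\bm z))\,\gamma_s(\Psi(\bm z,\bm y))\,
 \det(\bm I+s^2\bm B\bm P_{\bm z}\bm B^T)\dd\bm z\dd\bm y.
\end{multline*}
Fix $(\bm z,\bm y)$, and let $\bm u$ consist of the first $k$ coordinates of $\Proj_C(\bm z)$. Then $\Psi(\bm z,\bm y)$ depends on $\bm A$ only through $(\bm A\bm u,\bm A^T\bm y)$, so Lemma~\ref{lem:probe} applies to the integrand. By Tonelli's theorem, the expectation of the left-hand side is the same for $\bm A$ as for $\bm A'$.

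It remains to let $s\to\infty$. Fix $\bm A,\bm g,\bm w$, and put $\bm x_s=\bm x_s(\bm g,\bm w/s)$ and $\bm x^*=\Proj_{C\cap L_{\bm A}}(\bm g)$. Comparing the values of $F$ at these points,
\[\|\bm x_s-\bm g\|^2+\|s\bm B\bm x_s+\bm w/s\|^2\le\|\bm x^*-\bm g\|^2+\|\bm w\|^2/s^2.\]
So $\bm x_s$ stays bounded and $\bm B\bm x_s\to\bm0$. Every limit point lies in $C\cap L_{\bm A}$ and is at least as close to $\bm g$ as $\bm x^*$ is. Hence $\bm x_s\to\bm x^*$. Dominated convergence proves the first claim, and the second follows from~\eqref{eq:steiner}.
\end{proof}

\begin{remark}
Integrating over the solutions of the optimality conditions is the idea behind the Kac--Rice formula, and the variable $\bm z$ is Minty's parametrization~\cite{Min} of the normal cone map. Convexity fixes the sign of the Jacobian, without which Lemma~\ref{lem:probe} would not apply.
\end{remark}

\section{Crofton subspaces of least dimension}\label{sec:construction}

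We now show that Theorem~\ref{thm:lower} is sharp.

\begin{theorem}[Optimal example]\label{thm:main}
Let $k,m\ge2$ and $d=k+m$. There is a random subspace $L\in G(d,k)$ that satisfies~\eqref{eq:crofton} for all closed convex cones, and that lies almost surely in a $\sigma$-compact set of Hausdorff and packing dimension $2\max\{k,m\}$.
\end{theorem}

The finite model of~\cite{YH} explains the plan. For $n\ge3$ there is a linear space $\mathcal C\subset\mathbb F_q^{n\times n}$ of codimension $2n$ whose nonzero elements have rank at least three~\cite{Del}. The uniform law on the $q^{2n}$ points of $\mathcal C^\perp$ has Fourier transform $1_{\mathcal C}$. On $\mathcal R$ this agrees with the transform of the uniform law on all matrices. Over the reals we replace $\mathcal C$ by a finite piece of a lattice that stays away from $\mathcal R$, and repeat the step at infinitely many scales.

The lattice is the standard order in a cyclic division algebra. Such lattices, and the use of their determinant to control small singular values, are familiar from space-time coding~\cite{EKPKL}. We recall the classical construction.

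\begin{lemma}\label{lem:lattice}
For $n\ge2$ there is a lattice $\Lambda\subset\R^{n\times n}$ of rank $n^2$ such that $|\det\bm X|\ge1$ for all nonzero $\bm X\in\Lambda$.
\end{lemma}

\begin{proof}
By Dirichlet's theorem there are a prime $q\equiv1\pmod{2n}$ and a prime $p$ that generates $(\Z/q\Z)^\times$. Let $\mathbb K$ be the subfield of degree $n$ of the $q$th cyclotomic field. It is real, because $(q-1)/n$ is even. Its Galois group is cyclic, with generator $\sigma$, say, and $p$ is inert in it. So if $\mathcal O$ is the ring of integers of $\mathbb K$, then $\mathcal O/p\mathcal O$ is a field.

For $a\in\mathcal O$ let $\bm\Delta(a)=\operatorname{diag}(a,\sigma a,\dots,\sigma^{n-1}a)$. Let $\bm S$ have ones on the superdiagonal, the entry $p$ in the lower left corner, and zeros elsewhere. Then $\bm S^n=p\bm I$ and $\bm S\bm\Delta(a)=\bm\Delta(\sigma a)\bm S$. Put
\[\Lambda=\Big\{\sum_{i=0}^{n-1}\bm\Delta(a_i)\bm S^i:a_0,\dots,a_{n-1}\in\mathcal O\Big\}.\]
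The summands occupy distinct cyclic diagonals, and each ranges over a lattice of rank $n$. So $\Lambda$ is a lattice of rank $n^2$. Applying $\sigma$ to the entries of $\bm X\in\Lambda$ gives $\bm S\bm X\bm S^{-1}$. Hence $\det\bm X\in\mathcal O$ is fixed by $\sigma$, and lies in $\Z$.

It remains to show that $\det\bm X\ne0$ if $\bm X\ne\bm0$. After dividing by a power of $p$, we may assume that $a_j\notin p\mathcal O$ for some $j$, and we take the least such $j$. Then
\[\bm X\bm S^{-j}=\bm\Delta(a_j)+\sum_{i>j}\bm\Delta(a_i)\bm S^{i-j}+\sum_{i<j}\bm\Delta(a_i/p)\bm S^{n+i-j}.\]
This matrix has entries in $\mathcal O$. Modulo $p$ it is upper triangular with nonzero diagonal entries, so its determinant is nonzero.
\end{proof}

Call a probability density \emph{band-limited} if it is a Schwartz function whose Fourier transform has compact support. The next proposition is the main step. Its proof uses a Riesz product, and the Cantor sets that appear are of a classical Diophantine type, cf.~\cite[Ch.~4]{Fal}.

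\begin{proposition}\label{prop:riesz}
Let $n=\max\{k,m\}\ge3$, and let $f$ be a band-limited probability density on $\R^{m\times k}$. There is a probability measure $\mu$ on $\R^{m\times k}$ such that
\begin{enumerate}
\item $\hat\mu=\hat f$ on an open set containing $\mathcal R$, and all moments of $\mu$ are finite;
\item $\mu$ is carried by a countable union of compact sets of upper box dimension at most $2n$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $k=m=n$. Otherwise, multiply $f$ by a band-limited density in the missing entries, apply the square case, and project back to $\R^{m\times k}$. The projection does not increase box dimension. It restricts Fourier transforms to matrices padded with zeros, and padding preserves rank.

\smallskip
\emph{Step 1: the factors.}
Let $\Lambda$ be as in Lemma~\ref{lem:lattice}, and put $\theta=2/(n-2)$. If $\bm X\in\Lambda$ is nonzero and $s_3$ is its third largest singular value, then $1\le|\det\bm X|\le\|\bm X\|^2s_3^{n-2}$. Since $\dist(\bm X,\mathcal R)\ge s_3$, we obtain
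\begin{equation}\label{eq:away}
 \|\bm X\|\ge1,\qquad\dist(\bm X,\mathcal R)\ge\|\bm X\|^{-\theta}.
\end{equation}
Fix a basis $\bm X_1,\dots,\bm X_{n^2}$ of $\Lambda$, and put $c=\sum_i\|\bm X_i\|\ge1$. Choose $b_0\ge1$ such that $\hat f(\bm\Xi)=0$ for $\|\bm\Xi\|\ge b_0$. For $j\ge1$ define
\begin{equation}\label{eq:scales}
 a_j=2(c2^j)^{\theta}\,b_{j-1},\qquad b_j=3(c2^j)^{1+\theta}\,b_{j-1},
\end{equation}
so that $b_{j-1}+c2^ja_j\le b_j$. We use the Jackson kernel
\[J_j(t)=\frac{\big|\sum_{l=0}^{2^j}w_l\,\ee(lt)\big|^2}{\sum_{l=0}^{2^j}w_l^2},\qquad w_l=\min\{l,2^j-l\}.\]
It is a non-negative trigonometric polynomial of degree at most $2^j$, with constant term $1$. We have $\sum_lw_l^2=2^j(4^j+2)/12$ and $\sum_{l<2^j}(w_{l+1}-w_l)^2=2^j$, so its coefficient at $\ee(\pm t)$ is $1-6/(4^j+2)$. Put
\[P_j(\bm A)=\prod_{i=1}^{n^2}J_j\big(a_j\ip{\bm X_i}{\bm A}\big)=\sum_{\bm Y\in a_j\Lambda}c_j(\bm Y)\,\ee(\ip{\bm Y}{\bm A}).\]
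Since the $\bm X_i$ are linearly independent,
\begin{equation}\label{eq:coeff}
 c_j(\bm0)=1,\qquad c_j(\pm a_j\bm X_i)=1-\frac6{4^j+2}.
\end{equation}
If $\bm Y\ne\bm0$ and $c_j(\bm Y)\ne0$, then the degree bound and~\eqref{eq:away} give
\begin{equation}\label{eq:freq}
 \|\bm Y\|\le c2^ja_j,\qquad\dist(\bm Y,\mathcal R)\ge a_j(c2^j)^{-\theta}=2b_{j-1}.
\end{equation}

\smallskip
\emph{Step 2: the measure.}
Let $f_0=f$ and $f_j=f_{j-1}P_j\ge0$. Then
\begin{equation}\label{eq:conv}
 \hat f_j(\bm\Xi)=\sum_{\bm Y}c_j(\bm Y)\,\hat f_{j-1}(\bm\Xi+\bm Y).
\end{equation}
By induction and~\eqref{eq:freq}, $\hat f_j(\bm\Xi)=0$ for $\|\bm\Xi\|\ge b_j$. Consider the open sets $\mathcal U_j=\{\bm\Xi:\dist(\bm\Xi,\mathcal R)<b_j\}$, which increase to $\R^{n\times n}$. If $\bm\Xi\in\mathcal U_{j-1}$, then $\|\bm\Xi+\bm Y\|>b_{j-1}$ for all $\bm Y$ as in~\eqref{eq:freq}. Only the term $\bm Y=\bm0$ then contributes to~\eqref{eq:conv}, so $\hat f_j=\hat f_{j-1}$ on $\mathcal U_{j-1}$.

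In particular $\hat f_j(\bm0)=1$, so every $f_j$ is a probability density. On each bounded set the sequence $(\hat f_j)$ is eventually constant, and its limit is therefore continuous. By L\'evy's continuity theorem, there is a probability measure $\mu$ with
\[\hat\mu=\hat f_j\quad\text{on }\mathcal U_j,\qquad j\ge0.\]
The case $j=0$ gives (1); the moments are finite because $\hat\mu$ is smooth near the origin.

\smallskip
\emph{Step 3: concentration.}
Let $\bm A$ have law $\mu$, and put $t_i=\ip{\bm X_i}{\bm A}$. As $\|a_j\bm X_i\|<b_j$, we have $\hat\mu(a_j\bm X_i)=\hat f_j(a_j\bm X_i)$. The nonzero points of $a_j\Lambda$ have norm at least $a_j>b_{j-1}$, so only $\bm Y=-a_j\bm X_i$ contributes to~\eqref{eq:conv} at this frequency. Hence, by~\eqref{eq:coeff},
\[\E[1-\cos(2\pi a_jt_i)]=\frac6{4^j+2}.\]
Since $1-\cos(2\pi t)\ge8\dist(t,\Z)^2$, Markov's inequality yields
\[\Prob\{\dist(a_jt_i,\Z)>j2^{-j}\}\le j^{-2}.\]
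By the Borel--Cantelli lemma, almost surely there is an integer $l\ge1$ such that all the $t_i$ lie in the compact set
\[E_l=\{t\in[-l,l]:\dist(a_jt,\Z)\le j2^{-j}\text{ for all }j\ge l\}.\]

\smallskip
\emph{Step 4: the dimension.}
By an interval of level $j$ we mean a closed interval of length $\delta_j=2j2^{-j}/a_j$ with centre in $a_j^{-1}\Z$. For $j\ge l$ these intervals cover $E_l$; let $N_j$ be the number of them that meet $E_l$. By~\eqref{eq:scales}, the ratio $a_{j+1}/a_j$ is a constant multiple of $2^{(1+\theta)j}$. An interval of level $j$ therefore meets at most
\[a_{j+1}(\delta_j+\delta_{j+1})+1=O(j2^{\theta j})\]
intervals of level $j+1$. It follows that
\[\log_2N_j\le\tfrac12\theta j^2+O(j\log j),\qquad\log_2(1/\delta_j)=\tfrac12(1+\theta)j^2+O(j).\]
Since $\log\delta_{j+1}/\log\delta_j\to1$, the upper box dimension of $E_l$ is at most $\theta/(1+\theta)=2/n$. The $t_i$ are linear coordinates on $\R^{n\times n}$. The matrices with all $n^2$ coordinates in $E_l$ thus form a compact set of upper box dimension at most $n^2\cdot2/n=2n$. This proves (2).
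\end{proof}

The law of $\bm U$ has heavy tails, so we decompose it before applying the proposition.

\begin{lemma}\label{lem:mixture}
The law of $\bm U$ is a countable convex combination of band-limited probability densities.
\end{lemma}

\begin{proof}
Let $\chi$ be a smooth radial function on $\R^{m\times d}$, with compact support and $L^2$-norm one. Then $\psi=|\hat\chi|^2$ is a radial band-limited probability density. Let $[\bm V,\bm W]$ have density $\psi$, where $\bm V\in\R^{m\times k}$ and $\bm W\in\R^{m\times m}$. Its law is invariant under right multiplication by orthogonal matrices, so its kernel is uniform. We may therefore take $\bm U=-\bm W^{-1}\bm V$.

Partition $GL(m)$ into countably many Borel sets $\Omega$ with compact closure in $GL(m)$, and discard those of probability zero. Conditionally on $\bm W\in\Omega$, the density of $\bm U$ is proportional to
\[\bm A\mapsto\int_\Omega\psi(-\bm W\bm A,\bm W)\,|\det\bm W|^k\dd\bm W.\]
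Suppose that $\hat\psi$ is supported in the ball of radius $b$. By Fourier inversion, the same holds for the transform of each slice $\psi(\cdot,\bm W)$. The integrand is thus a Schwartz function of $\bm A$ whose transform is supported in the ball of radius $b\|\bm W\|$. This radius and each Schwartz seminorm are bounded uniformly over $\Omega$, so the conditional density is band-limited.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $n=\max\{k,m\}$. If $n=2$, then $G(d,k)$ has dimension $4=2n$, and we take $L$ uniform. Let $n\ge3$, and write the law of $\bm U$ as $\sum_i\lambda_if^{(i)}$ by Lemma~\ref{lem:mixture}. Let $\mu_i$ be the measure that Proposition~\ref{prop:riesz} assigns to $f^{(i)}$, let $\bm A$ have law $\sum_i\lambda_i\mu_i$, and put $L=L_{\bm A}$. Applying Theorem~\ref{thm:sufficient} to each pair $\mu_i,f^{(i)}$ and summing, we get
\[\E[v_j(C\cap L_{\bm A})]=\E[v_j(C\cap L_{\bm U})]=v_{j+m}(C)\]
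for all closed convex cones $C$ and $j\ge1$. The matrix $\bm A$, and hence the subspace $L$, lies almost surely in a countable union of compact sets of upper box dimension at most $2n$. The packing dimension of this union is at most $2n$, and its Hausdorff dimension is at least $2n$ by Theorem~\ref{thm:lower}. So both are equal to $2n$.
\end{proof}

\subsection{Applications}

We conclude with two consequences of Theorem~\ref{thm:main}.

\subsubsection{Sparse recovery}
A nonzero vector $\bm x_0\in\R^d$ is the unique minimizer of $\|\bm x\|_1$ subject to $\bm B\bm x=\bm B\bm x_0$ exactly when $\ker\bm B$ meets the descent cone of $\|\cdot\|_1$ at $\bm x_0$ trivially, see~\cite{ALMT}. This cone is polyhedral and not a linear subspace. For $2\le m\le d-2$, take $\bm B=[-\bm A,\ \bm I]$, with $L_{\bm A}$ as in Theorem~\ref{thm:main}. The law of this $m\times d$ matrix has dimension $2\max\{m,d-m\}$. By~\eqref{eq:hit}, it recovers each $\bm x_0$ with exactly the same probability as a standard Gaussian matrix.

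\subsubsection{The kinematic formula}
For polyhedral cones $C,D\subseteq\R^d$ and a uniformly random orthogonal matrix $\bm T$, the kinematic formula~\cite[Thm.~5.1]{AL} reads
\begin{equation}\label{eq:kinematic}
 \E[v_j(C\cap\bm TD)]=v_{j+d}(C\times D),\qquad j\ge1.
\end{equation}
The orthogonal group has dimension $d(d-1)/2$. If $\bm T$ is only required to be invertible, the least possible dimension is $2d-O(1)$.

\begin{theorem}\label{thm:kinematic}
Let $d\ge4$. There is a random matrix $\bm T\in GL(d)$ whose law has dimension $2d$ and that satisfies~\eqref{eq:kinematic} for all polyhedral cones. The law of any random matrix in $GL(d)$ that satisfies~\eqref{eq:kinematic} for all polyhedral cones has dimension at least $2d-4$.
\end{theorem}

\begin{proof}
For the lower bound, let $D$ be a two-dimensional subspace. By the product rule, \eqref{eq:kinematic} says that $\bm TD$ is a Crofton subspace of codimension $d-2$. The map $\bm T\mapsto\bm TD$ is locally Lipschitz on $GL(d)$, so the bound follows from Theorem~\ref{thm:lower}.

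For the example, let $L_{\bm T}\subset\R^d\times\R^d$ be given by Theorem~\ref{thm:main}, with dimension and codimension $d$. The law of $\bm T$ has dimension $2d$. By Lemma~\ref{lem:hit}, $L_{\bm T}$ almost surely meets $\R^d\times\bm0$ trivially, so $\bm T$ is invertible. The projection on the second factor is then a linear isomorphism $L_{\bm T}\to\R^d$, and it maps $(D\times C)\cap L_{\bm T}$ onto $K=C\cap\bm TD$. If $C$ and $D$ are both linear subspaces, then~\eqref{eq:kinematic} follows from Lemma~\ref{lem:hit}(1).

Otherwise, Lemma~\ref{lem:hit}(2) shows that $K$ is almost surely $\bm0$ or not a subspace. Let $W\subseteq\R^d$ be a uniform subspace of codimension $i$, where $0\le i<d$, independent of $\bm T$. By the same lemma, $D\times(C\cap W)$ is almost surely either not a subspace or a subspace of dimension at most $d$. We apply~\eqref{eq:hit} twice, conditionally on $\bm T$ and conditionally on $W$, and obtain
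\[2\E[h_{i+1}(K)]=\Prob\{C\cap W\cap\bm TD\ne\bm0\}=2\E\big[h_{d+1}(D\times(C\cap W))\big].\]
For $j\ge1$, the product rule and~\eqref{eq:crofton} give
\[\E\big[v_{d+j}(D\times(C\cap W))\big]=\sum_{l=0}^dv_l(D)\,v_{d+j+i-l}(C)=v_{d+j+i}(C\times D).\]
Hence $\E[h_{i+1}(K)]=h_{d+i+1}(C\times D)$. This also holds for $i\ge d$, where both sides vanish. As $v_j=h_j-h_{j+2}$, formula~\eqref{eq:kinematic} follows.
\end{proof}

\begin{remark}
The lower bound in Theorem~\ref{thm:kinematic} applies in particular to random orthogonal matrices. We do not know whether dimension $2d+O(1)$ can be attained within the orthogonal group. In the Cayley chart, our construction would call for a version of Lemma~\ref{lem:lattice} for skew-symmetric matrices. The direct analogue fails at least for odd $d$, where all such matrices are singular.
\end{remark}

\end{document}
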